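# The Price of Not Going Inside Announcements: Exponential Lower Bounds for Cut-Free Open Deduction in Public Announcement Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-agent Public Announcement Logic has recently received a cut-free deep inference system, the system OPAL of Lerouvillois and Straßburger. Its derivations do not enter announced formulas, and its authors ask whether proofs get shorter with a rule $\mathsf a$ that replaces an announced formula by an equivalent one. We show that they get exponentially shorter. In OPAL, any fixed non-trivial replacement of a satisfiable announcement in front of a formula of size $n$ has worst-case proof size $2^{\Theta(n)}$. The composition axiom also requires exponential proofs. We then show that $\mathsf a$ is polynomially equivalent to the cut on theorems that have a disjunct $[A]B$. Finally, we extend OPAL with every valid announcement-free inference and every sound negation-free propositional rule, including cocontraction, as single steps. We construct theorems that need proofs of size $2^{n^{\Omega(1)}}$ in this extension, but have polynomial proofs in OPAL with one instance of $\mathsf a$. All bounds are unconditional.

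## 1 Introduction

Public Announcement Logic (PAL) [19, 6] adds to epistemic logic the formulas $[A]B$, which say that if $A$ is true, then $B$ holds once the worlds refuting $A$ are deleted. Announcements add no expressive power, but they can make formulas exponentially shorter [18, 7]. Less is known about their effect on the size of proofs.

Building on the dynamic hypersequents of [16], Lerouvillois and Straßburger [17] introduced OPAL, a system for single-agent PAL in open deduction [10], and proved soundness, completeness and cut admissibility. Its rules apply at any depth, except inside the formula $A$ of a modality $[A]$ or $\langle A\rangle$. In their conclusion they ask whether the rule

$$\mathsf a\;\frac{[A]C}{[B]C}\qquad\text{(provided that } A\leftrightarrow B\text{)}$$

could lead to shorter proofs. We answer this question, and show that their cut admissibility theorem cannot be made efficient.

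1. Let $A$ and $B$ be equivalent satisfiable formulas that differ by more than the associativity, commutativity and unit laws of $\vee$. Then the worst-case size of OPAL proofs of $[A]C\to[B]C$ is $2^{\Theta(|C|)}$, whereas with $\mathsf a$ it is at most quadratic. The lower bound also holds for the composition axiom of PAL.
2. The cut polynomially simulates $\mathsf a$, when provisos come with proofs. Conversely, on theorems of the form $G\vee[A]B$, one instance of $\mathsf a$ polynomially simulates all cuts.
3. Let $\mathsf{OPAL}^+$ extend OPAL by all valid inferences between announcement-free formulas, and by all sound negation-free propositional rules on arbitrary formulas. There are theorems with polynomial proofs in $\mathsf{OPAL}+\mathsf a$ and in $\mathsf{OPAL}+\mathsf{cut}$ that need size $2^{n^{\Omega(1)}}$ in $\mathsf{OPAL}^+$.

The third result is the main one. In $\mathsf{OPAL}^+$ every theorem of S5 has a one-step proof, so the hardness is due to the announcements. The system also contains cocontraction and coweakening. In classical propositional logic, these two rules suffice to eliminate cuts from deep inference proofs at quasipolynomial cost [12, 4], by the method of [2] (see [3] for background). In OPAL they do not suffice, even if all announcement-free cuts may stay.

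The closest earlier lower bounds are those of Hrubeš [11] for modal logics below S4 or GL, extended by Jeřábek [13] to logics of unbounded branching. They do not cover S5. We use Hrubeš's idea of reading a monotone circuit off a proof of a disjunction of two boxes, which is a form of feasible interpolation [15]. The new difficulty is to do this in the presence of unrestricted S5 reasoning. To our knowledge, no superpolynomial lower bound for OPAL has been published.

Section 2 fixes the systems. Sections 3 and 4 prove the first two results. Sections 5 and 6 prove the upper and the lower bound of the third.

## 2 The System OPAL and its Extensions

***Formulas*** are generated by

$$A,B::=\top\mid\bot\mid p\mid\bar p\mid A\wedge B\mid A\vee B\mid\Box A\mid\Diamond A\mid[A]B\mid\langle A\rangle B .$$

The first four kinds are called ***literals***. Negation $\bar A$ is defined by De Morgan duality, with $\overline{[A]B}=\langle A\rangle\bar B$, and $\to$ and $\leftrightarrow$ are abbreviations. In $[A]B$ and $\langle A\rangle B$, we call $A$ the ***announced formula*** and $B$ the ***scope***. A formula is ***static*** if it contains no announcement. For a list $\alpha=A_1\cdots A_h$ we write $[\alpha]B$ for $[A_1]\cdots[A_h]B$, and likewise $\langle\alpha\rangle B$. The empty list is $\varepsilon$.

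Since there is one agent, we only need models with the total accessibility relation. We have $\mathcal M,w\Vdash\langle A\rangle B$ iff $A$ holds at $w$, and $B$ holds at $w$ in the restriction of $\mathcal M$ to the worlds satisfying $A$. The clause for $[A]B$ is dual. Every satisfiable formula has a finite model.

The rules of OPAL are the following, where $\ell$ is a literal:

$$\top\,\frac{\top}{\top\wedge\top}\qquad
\mathsf{ai}\,\frac{\top}{\bar p\vee p}\qquad
\mathsf c\,\frac{A\vee A}{A}\qquad
\mathsf w\,\frac{\bot}{A}\qquad
\mathsf s\,\frac{(A\vee C)\wedge(B\vee D)}{(A\vee B)\vee(C\wedge D)}\qquad
{\equiv}\,\frac{B}{A}\ (A\equiv B)$$

$$\mathsf e\,\frac{\top}{\Box\top}\qquad
\mathsf k\,\frac{\Box(A\vee B)}{\Box A\vee\Diamond B}\qquad
\mathsf k'\,\frac{\Box A\wedge\Box B}{\Box(A\wedge B)}\qquad
\mathsf t\,\frac{A}{\Diamond A}\qquad
\mathsf 4\,\frac{\Box A}{\Box\Box A}\qquad
\mathsf 5\,\frac{\Diamond A}{\Box\Diamond A}$$

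$$\mathsf e_{[\cdot]}\,\frac{\ell}{[A]\ell}\qquad
\mathsf k_{[\cdot]}\,\frac{[A](B\vee C)}{[A]B\vee\langle A\rangle C}\qquad
\mathsf k'_{[\cdot]}\,\frac{[A]B\wedge[A]C}{[A](B\wedge C)}\qquad
\mathsf k_{\langle\cdot\rangle}\,\frac{\langle A\rangle B}{[A]B}$$

$$\mathsf p_\Diamond\,\frac{\Diamond\langle A\rangle B}{[A]\Diamond B}\qquad
\mathsf p_\Box\,\frac{\Box[A]B}{[A]\Box B}\qquad
\mathsf r\,\frac{A\wedge[A]B}{\langle A\rangle B}\qquad
\mathsf n\,\frac{\bar A}{[A]B}$$

The last eight are the ***announcement rules***. The congruence $\equiv$ is generated by associativity and commutativity of $\vee$ and by $\bot\vee A\equiv A$. We let it act inside announced formulas too. This only strengthens the lower bounds, and the upper bounds do not use it there. Two lists are related by $\equiv$ if they have the same length and are related componentwise.

A ***context*** $C\{\cdot\}$ is a formula with one hole, which is not inside an announced formula. We write a ***derivation*** as a sequence of formulas, called ***lines***, where each step rewrites $C\{X\}$ to $C\{Y\}$ for a rule instance with premise $X$ and conclusion $Y$. A ***proof*** is a derivation that starts with $\top$. Its ***size*** is the total number of symbols in its lines. The open deduction notation of [17] has the same rule instances and is at most quadratically smaller.

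Besides $\mathsf a$, we consider the following rules:

$$\mathsf{cut}\,\frac{A\wedge\bar A}{\bot}\qquad\qquad
\mathsf{st}\,\frac{A}{B}\qquad\qquad
\mathsf{mon}\,\frac{\varphi(A_1,\dots,A_k)}{\psi(A_1,\dots,A_k)}$$

In $\mathsf{st}$, the formulas $A,B$ are static and $A\to B$ is valid. In $\mathsf{mon}$, the $A_j$ are arbitrary, $\varphi$ and $\psi$ are built from variables with $\wedge,\vee,\top,\bot$, and $\varphi\to\psi$ is a tautology.

**Definition 2.1.** The system $\mathsf{OPAL}^+$ is $\mathsf{OPAL}+\mathsf{st}+\mathsf{mon}$. In $\mathsf{OPAL}+\mathsf a$, every instance of $\mathsf a$ comes with an $\mathsf{OPAL}+\mathsf a$ proof of its proviso, which counts towards the size.

The provisos of $\mathsf{st}$ and $\mathsf{mon}$ are free of charge. Static cuts are instances of $\mathsf{st}$. Cocontraction (from $A$ to $A\wedge A$) and coweakening (from $A$ to $\top$) are instances of $\mathsf{mon}$.

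We can ***join*** proofs of $G\vee A$ and $H\vee B$ into a proof of $(G\vee H)\vee(A\wedge B)$, using the rules $\top$ and $\mathsf s$. With a cut, this gives modus ponens. Running a proof under the box introduced by $\mathsf e$ gives necessitation. In these constructions the numbers of steps add up, as do the sizes of the longest lines. They can therefore be iterated at polynomial cost if each proof is used only once.

**Lemma 2.2.** *The identity $\bar A\vee A$ has an OPAL proof of size $O(|A|^2)$. A proof of $\bar A\vee B$ extends to one of $\overline{C\{A\}}\vee C\{B\}$ by $O(|C|)$ steps of OPAL. The rule $\mathsf m$ from $[A]B\vee[A]C$ to $[A](B\vee C)$ is derivable in $O(1)$ steps.*

*Proof.* The first two claims follow by the induction of [17, App. A]. It uses joining for $\wedge$ and $\vee$, the rules $\mathsf e,\mathsf k$ for epistemic modalities, and $\mathsf e_{[\cdot]},\mathsf k_{[\cdot]}$ for announcements. For $\mathsf m$, weaken both scopes and contract. ∎

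For static $D$, the usual ***relativisation*** $D^A$ fixes literals, commutes with $\wedge$ and $\vee$, and satisfies $(\Box D)^A=\Box(\bar A\vee D^A)$ and $(\Diamond D)^A=\Diamond(A\wedge D^A)$. It commutes with negation.

**Lemma 2.3.** *For static $D$ and any $A$, there are OPAL derivations with $O(|D|)$ steps from $\bar A\vee D^A$ to $[A]D$, and from $A\wedge D^A$ to $\langle A\rangle D$. The formula $\langle A\rangle D\leftrightarrow(A\wedge D^A)$ has an OPAL proof of polynomial size.*

*Proof.* A derivation from $D^A$ to $[A]D$ yields the first derivation by $\mathsf n$ and $\mathsf c$, and the second by $\mathsf r$. We obtain it by induction on $D$, ending with $\mathsf e_{[\cdot]}$, $\mathsf k'_{[\cdot]}$, $\mathsf m$, $\mathsf p_\Box$ or $\mathsf p_\Diamond$. For the equivalence, apply the derivations for $D$ and $\bar D$ to the respective sides of the identity on $A\wedge D^A$. ∎

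An ***S5-Frege proof*** is a Hilbert-style proof of a static formula from finitely many axiom schemes for S5, by modus ponens and necessitation. Such proofs can be made tree-like at polynomial cost ([13]; see [14, Thm. 2.4(i)]).

**Lemma 2.4.** *Let $D$ have an S5-Frege proof of size $S$, and let $\sigma$ substitute formulas of size at most $S$, not necessarily static, for atoms. Then $D\sigma$ has a proof of size $S^{O(1)}$ in $\mathsf{OPAL}+\mathsf{cut}$.*

*Proof.* By completeness [17], each axiom scheme, written with atoms, has an OPAL proof. This proof is static, as no rule of OPAL has a non-static premise and a static conclusion. It therefore remains a proof under substitution, once the instances of $\mathsf{ai}$ are expanded by Lemma 2.2. Now make the Frege proof tree-like, apply $\sigma$, and simulate modus ponens and necessitation as above. ∎

## 3 Replacing One Announcement

Fix lists $\alpha\not\equiv\alpha'$ such that $\langle\alpha\rangle\top$ is satisfiable, and an atom $p$ that occurs in neither. Let $\ell_i=p$ for even $i$ and $\ell_i=\bar p$ for odd $i$. We define formulas $C_n$ of size $O(n)$ by

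$$C_0=p\vee\bar p,\qquad C_{i+1}=\ell_i\vee[C_i](\Diamond\ell_i\wedge\Diamond\ell_i).$$

Take a finite model of $\langle\alpha\rangle\top$ and replace each world by two copies, one satisfying $p$ and one satisfying $\bar p$. Let $W$ be the resulting set of worlds.

We evaluate formulas in $(\mathbb N\cup\{\infty\},\min,+)$, in the style of semiring semantics [9], and we deliberately perform one update incorrectly. A wrongly deleted world can still witness a diamond, but at a price, and this price doubles from $C_i$ to $C_{i+1}$.

**Definition 3.1.** For each list $\gamma$ we define a set $W_\gamma\subseteq W$, a price $d_\gamma$, and a ***cost*** $\|D\|_\gamma(w)$ for each formula $D$ and each $w\in W_\gamma$. Let $W_\varepsilon=W$ and $d_\varepsilon=\infty$. Let

$$W_{\gamma\cdot A}=\{w\in W_\gamma:\|\bar A\|_\gamma(w)=\infty\},$$

with one ***exception***: if $\gamma\cdot A\equiv\alpha\cdot C_0$, we also remove all worlds satisfying $p$. With $\min\emptyset=\infty$, let

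$$d_{\gamma\cdot A}=\min\bigl(d_\gamma,\ \min\{1+\|A\|_\gamma(v):v\in W_\gamma\setminus W_{\gamma\cdot A}\}\bigr).$$

A literal costs $0$ if it is true and $\infty$ otherwise. Conjunction is interpreted by $+$ and disjunction by $\min$. Further,

$$\|\Box D\|_\gamma(w)=\max_{v\in W_\gamma}\|D\|_\gamma(v),\qquad
\|\Diamond D\|_\gamma(w)=\min\Bigl(d_\gamma,\ \min_{v\in W_\gamma}\|D\|_\gamma(v)\Bigr).$$

If $w\in W_{\gamma\cdot A}$, both $[A]D$ and $\langle A\rangle D$ cost $\|D\|_{\gamma\cdot A}(w)$. Otherwise $[A]D$ costs $0$ and $\langle A\rangle D$ costs $1+\|A\|_\gamma(w)$.

This is a recursion on the total size of $\gamma$ and $D$. The same induction shows that $W_\gamma$, $d_\gamma$, $\|D\|_\gamma$ and $\|\bar D\|_\gamma$ depend on $\gamma$ and $D$ only up to $\equiv$. Indeed, $\min$ and $+$ are associative and commutative with units $\infty$ and $0$, and the exception is stated modulo $\equiv$.

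**Lemma 3.2.** *For every $w\in W$, every OPAL proof of a formula $D$ contains at least $\|D\|_\varepsilon(w)$ instances of $\mathsf r$.*

*Proof.* We show that, for all $\gamma$ and $w\in W_\gamma$, the rule $\mathsf r$ increases the cost by at most $1$, and no other rule increases it.

The conclusions of $\top$, $\mathsf{ai}$ and $\mathsf e$ cost $0$. The cases $\mathsf c$, $\mathsf w$, $\equiv$ and $\mathsf t$ are immediate. For $\mathsf s$ we have $\min(a,b,c+d)\le\min(a,c)+\min(b,d)$. For $\mathsf k'$, a maximum of sums is at most the sum of the maxima. For $\mathsf 4$ and $\mathsf 5$, the cost of the premise does not depend on the world. For $\mathsf k$, suppose that $\Box(A\vee B)$ costs $m$ and $\Box A$ costs more. Then $A$ costs more than $m$ at some world, and there $B$ costs at most $m$.

Now consider an announcement rule with announced formula $A$.

- If $w\notin W_{\gamma\cdot A}$, the conclusion costs $0$ unless the rule is $\mathsf r$. For $\mathsf r$, the cost rises from $\|A\|_\gamma(w)$ to $1+\|A\|_\gamma(w)$.
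- If $w\in W_{\gamma\cdot A}$, the premise of $\mathsf n$ costs $\infty$, and the premise of $\mathsf r$ costs at least as much as its conclusion. In the other six rules both costs agree. For $\mathsf p_\Diamond$, this is the definition of $d_{\gamma\cdot A}$.

An inequality $\|Y\|_\gamma\le\|X\|_\gamma+\delta$ that holds for all $\gamma$ passes to $C\{Y\}$ and $C\{X\}$ by induction on the context, because the hole occurs once and not in an announced formula. Since $\top$ costs $0$, the lemma follows. ∎

**Theorem 3.3.** *Let $\alpha\not\equiv\alpha'$, let $\langle\alpha\rangle\top$ be satisfiable, and let $p$ occur in neither list. For $n\ge1$, every OPAL proof of $[\alpha']C_n\to[\alpha]C_n$ contains at least $2^{n+1}-2$ instances of $\mathsf r$.*

*Proof.* As long as the recursion does not meet the exception, it computes the ordinary semantics: $W_\gamma$ is the set of worlds surviving $\gamma$, the price is $\infty$, true formulas cost $0$, and false formulas cost $\infty$.

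This applies to $W_\alpha$ and $d_\alpha$, since $\alpha$ does not contain $p$. It also applies to $\langle\alpha'\rangle\overline{C_n}$, because every list arising in its evaluation either lacks $p$ or has the form $\alpha'\cdot C_i$. Each $C_i$ is true throughout any model that contains both values of $p$, and $\alpha'$ keeps or deletes the two copies of a world together. Hence $\langle\alpha'\rangle\overline{C_n}$ costs $\infty$ everywhere.

We now show by induction on $i$ that

$$W_{\alpha\cdot C_i}=\{w\in W_\alpha:\ell_i\text{ is false at }w\},\qquad d_{\alpha\cdot C_i}=2^{i+1}-1 .$$

For $i=0$, the exception removes the $p$-worlds, where $C_0$ costs $0$. For the inductive step, consider

$$\overline{C_{i+1}}=\overline{\ell_i}\wedge\langle C_i\rangle(\Box\overline{\ell_i}\vee\Box\overline{\ell_i}).$$

Under $\alpha$ it costs $\infty$ where $\ell_i$ is true, and $0$ where $\ell_i$ is false. So exactly the latter worlds are removed. At these worlds,

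$$\|C_{i+1}\|_\alpha=2\,\|\Diamond\ell_i\|_{\alpha\cdot C_i}=2\,d_{\alpha\cdot C_i}=2^{i+2}-2,$$

which gives the claimed price.

In particular, $[\alpha]C_n$ costs $2^{n+1}-2$ at some world. So does $\langle\alpha'\rangle\overline{C_n}\vee[\alpha]C_n$, and Lemma 3.2 applies. ∎

**Corollary 3.4.** *If $\langle A\rangle B$ is satisfiable and does not contain $p$, each direction of the composition axiom $[A][B]C_n\leftrightarrow[A\wedge[A]B]C_n$ needs at least $2^{n+1}-2$ steps in OPAL.*

*Proof.* The two lists have different lengths, and both can be executed. ∎

**Corollary 3.5.** *Fix equivalent satisfiable formulas $A\not\equiv B$. The formulas $[A]C\to[B]C$ have proofs of size $O(|C|^2)$ in $\mathsf{OPAL}+\mathsf a$. In OPAL, the worst-case size of their shortest proofs is $2^{\Theta(|C|)}$.*

*Proof.* With $\mathsf a$, prove $\langle A\rangle\bar C\vee[A]C$ and apply $\mathsf a$ once. The lower bound is Theorem 3.3.

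For the upper bound in OPAL, define a static formula $C^\circ$ by

$$([E]D)^\circ=\overline{E^\circ}\vee(D^\circ)^{E^\circ},\qquad(\langle E\rangle D)^\circ=E^\circ\wedge(D^\circ)^{E^\circ},$$

where $\circ$ fixes literals and commutes with the other connectives. It then commutes with negation, and $|C^\circ|\le5^{|C|}$.

By induction, there is a derivation of size $2^{O(|C|)}$ from $C^\circ$ to $C$. For an announcement, rewrite the at most $|D^\circ|+1$ copies of $E^\circ$ and $\overline{E^\circ}$ to $E$ and $\bar E$, apply Lemma 2.3, and rewrite $D^\circ$ to $D$.

Finally, prove $\bigl(A\wedge(\overline{C^\circ})^A\bigr)\vee\bigl(\bar B\vee(C^\circ)^B\bigr)$ in the same way as an identity, using fixed proofs of $\bar A\vee B$ and $\bar B\vee A$ for the relativising formulas. Lemma 2.3 and the derivations just constructed turn this into $\langle A\rangle\bar C\vee[B]C$. ∎

## 4 Replacement and Cut

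**Lemma 4.1.** *The formula $\Box(A\leftrightarrow B)\to([A]C\to[B]C)$ has a proof of polynomial size in $\mathsf{OPAL}+\mathsf{cut}$.*

*Proof.* Write $X\approx Y$ when $X\leftrightarrow Y$ has a polynomial proof. By Lemma 2.4 we may use propositional and S5 reasoning. By induction on a list $\alpha$, the rule $\mathsf m$ and the announcement rules other than $\mathsf r$ and $\mathsf n$ have polynomial derivations with $\alpha$ in place of $A$ (cf. [17, Sect. 4]). From $\mathsf k_{[\cdot]}$, $\mathsf w$ and $\mathsf k_{\langle\cdot\rangle}$ we get

$$[\alpha]D\approx[\alpha]\bot\vee\langle\alpha\rangle D.\tag{1}$$

Define $\theta(D)$ by the following table.

| $D$ | $\ell$ | $D_1\wedge D_2$ | $D_1\vee D_2$ | $\Box D_1$ | $\Diamond D_1$ | $[E]D_1$ | $\langle E\rangle D_1$ |
|---|---|---|---|---|---|---|---|
| $\theta(D)$ | $\ell$ | $[\alpha]D_1\wedge[\alpha]D_2$ | $[\alpha]D_1\vee[\alpha]D_2$ | $\Box[\alpha]D_1$ | $\Diamond\langle\alpha\rangle D_1$ | $[\alpha\cdot E]D_1$ | $\langle\alpha\cdot E\rangle D_1$ |

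In each case, at most one of the derived rules leads from $\theta(D)$ to $[\alpha]D$. Moreover, $\theta(D)\vee\theta(\bar D)$ is an identity or, for $\wedge$ and $\vee$, follows propositionally from (1). Since $[\alpha]D\wedge[\alpha]\bar D$ implies $[\alpha]\bot$ by (1), we obtain the first of the equivalences

$$[\alpha]D\approx[\alpha]\bot\vee\theta(D),\qquad[\alpha\cdot E]\bot\approx[\alpha]\bar E.\tag{2}$$

The second follows in one direction by $\mathsf n$, and in the other by applying $\mathsf k_{[\cdot]}$ to a proof of $[\alpha](\bar E\vee\langle E\rangle\top)$.

Traverse the subformula occurrences $D$ of $C$ in post-order, visiting an announced formula before its scope. For each $D$, list $[A\cdot\gamma]\bot$, $[A\cdot\gamma]D$ and $[A\cdot\gamma]\bar D$, where $\gamma$ is the list of announcements in whose scope $D$ lies. We have $[A]\bot\approx\bar A$. By (2), every other listed formula is equivalent to a static combination of constant size of earlier ones.

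The same combinations work with $B$ in place of $A$. Treating the listed formulas as atoms, a polynomial S5-Frege proof derives $[A]C\leftrightarrow[B]C$ from $\Box(A\leftrightarrow B)$ and the necessitations of these equivalences. We conclude by Lemma 2.4. ∎

**Theorem 4.2.**

1. *$\mathsf{OPAL}+\mathsf{cut}$ simulates $\mathsf{OPAL}+\mathsf a$ with a polynomial increase in size.*
2. *Every $\mathsf{OPAL}+\mathsf{cut}$ proof of a formula $G\vee[A]B$ can be turned, with a polynomial increase in size, into an $\mathsf{OPAL}+\mathsf a$ proof with a single instance of $\mathsf a$, whose proviso is proved in OPAL.*

*Proof.* Let $L_0,\dots,L_h$ be the lines of the given proof. If a rule of OPAL or the cut has premise $X$ and conclusion $Y$, then $\bar X\vee Y$ has a polynomial cut-free proof. For a rule of OPAL, apply the rule to $\bar X\vee X$. For the cut, $\bar X$ is itself an identity. By Lemma 2.2, every such step yields a polynomial OPAL proof of $\overline{L_j}\vee L_{j+1}$.

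For (1), a step by $\mathsf a$ yields a proof of $\overline{L_j}\vee L_{j+1}$ with cuts, by Lemmas 4.1 and 2.2. This uses the recursively translated proof of the proviso exactly once. We then chain the implications by modus ponens.

For (2), we join the proofs instead of cutting them. This is the familiar device of collecting cuts in a side formula (cf. [12]). It gives an OPAL proof of $J\vee(G\vee[A]B)$, where

$$J=\bigvee_{j<h}\bigl(L_j\wedge\overline{L_j}\bigr).$$

We now rewrite

$$J\equiv\bot\vee J\ \xrightarrow{\ \mathsf w\ }\ \bar A\vee J\ \xrightarrow{\ \mathsf n\ }\ [A\wedge\bar J]B\ \xrightarrow{\ \mathsf a\ }\ [A]B$$

and contract the two copies of $[A]B$.

The proviso is $(A\wedge\bar J)\leftrightarrow A$. One direction is a weakened identity. For the other, $\bar J$ is a conjunction of identities, and we join its proof with that of $\bar A\vee A$. ∎

No rule of $\mathsf{OPAL}+\mathsf a$ leads from a non-static line to a static one. So $\mathsf a$ cannot occur in a proof of a static theorem, which explains why (2) asks for an announcement in the conclusion.

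## 5 Choosing a World with Announcements

For a formula $A$ and a list of atoms $\vec b=b_1,\dots,b_m$, let $\mathrm{Max}(A,\vec b)=S_m$, where

$$S_0=A,\qquad S_j=\langle S_{j-1}\rangle(b_j\vee\Box\overline{b_j}).$$

The formula $S_j$ retains those $S_{j-1}$-worlds that satisfy $b_j$, unless there are none, in which case it retains them all. Thus $\mathrm{Max}(A,\vec b)$ holds exactly at the $A$-worlds where the binary number $\vec b$ is largest. Its size is $|A|+O(m)$.

We combine this with the clique–colouring tautologies. Let $k=\lfloor\sqrt n\rfloor$ and $N=\binom n2$. The atoms $\vec x=x_1,\dots,x_N$, also written $x_{uv}$, describe a graph on $n$ vertices. With $u,v\le n$, $c\le k$ and $j,j'\le k+1$, put

$$P(\vec x,\vec p)=\bigvee_v\bigwedge_c\overline{p_{vc}}\ \vee\bigvee_{u<v,\ c}(x_{uv}\wedge p_{uc}\wedge p_{vc}),$$

$$Q(\vec x,\vec q)=\bigvee_j\bigwedge_v\overline{q_{jv}}\ \vee\bigvee_{j\ne j',\ v}(q_{jv}\wedge q_{j'v})\ \vee\bigvee_{j\ne j',\ u<v}(\overline{x_{uv}}\wedge q_{ju}\wedge q_{j'v}).$$

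For a fixed graph, $P$ is a tautology iff the graph is not $k$-colourable, and $Q$ is a tautology iff it has no $(k+1)$-clique. The atoms $\vec x$ occur only positively in $P$. We use two published results.

- The pigeonhole principle has Frege proofs of polynomial size [5]. Applying it to the formulas $\bigvee_v(q_{jv}\wedge p_{vc})$ gives polynomial Frege proofs of $P\vee Q$.
- Every monotone circuit that accepts all graphs with a $(k+1)$-clique and rejects all $k$-colourable graphs has size $2^{\Omega(n^{1/4})}$ ([1]; see also [11]).

**Definition 5.1.** With new atoms $s_1,\dots,s_N$, $\vec b=b_1,\dots,b_n$ and $f$, let

$$X_i=\Diamond\bigl(\mathrm{Max}(s_i,\vec b)\wedge f\bigr),\qquad
F_n=\bigl(\Box P(\vec X,\vec p)\vee\Box Q(\vec X,\vec q)\bigr)\vee[s_1]\bot .$$

The last disjunct is there so that Theorem 4.2 applies.

**Theorem 5.2.** *The formulas $F_n$ have proofs of size $n^{O(1)}$ in $\mathsf{OPAL}+\mathsf{cut}$, and in $\mathsf{OPAL}+\mathsf a$ with a single instance of $\mathsf a$.*

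*Proof.* A colouring and a clique may be described at different worlds. We bring them together by the usual bit-by-bit search for a witness, with announcements in the role of extension variables.

List $\vec p$ as $p_1,\dots,p_m$, and take new atoms $y_1,\dots,y_N,g_0,\dots,g_m$. Put $\xi_i=\Diamond y_i$ and $Y_j=\Diamond(g_{j-1}\wedge p_j)$, and let

$$\Delta=\bigl(g_0\leftrightarrow\bar P(\vec\xi,\vec p)\bigr)\wedge\bigwedge_{j=1}^m\Bigl(g_j\leftrightarrow\bigl(g_{j-1}\wedge(p_j\vee\overline{Y_j})\bigr)\Bigr).$$

Under the hypothesis $\Box\Delta$, the following formulas have polynomial S5-Frege proofs.

- $\Diamond g_{j-1}\to\Diamond g_j$. If $Y_j$ holds, use that $g_{j-1}\wedge p_j$ implies $g_j$. Otherwise $\Box\overline{Y_j}$ holds, and $g_{j-1}$ implies $g_j$.
- $\Box\bigl(g_j\to g_{j-1}\wedge(p_j\leftrightarrow Y_j)\bigr)$, by $\Delta$ and the axiom T.
- $\Box\bigl(g_m\to\bar P(\vec\xi,\vec Y)\bigr)$, by the previous item and propositional replacement of equivalents.

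So $\Diamond\bar P(\vec\xi,\vec p)$ implies $\Diamond g_m$, and hence $\Diamond\bar P(\vec\xi,\vec Y)$. As $\bar P(\vec\xi,\vec Y)$ is a Boolean combination of diamond formulas, an induction on this combination gives $\Box\bar P(\vec\xi,\vec Y)$ in polynomial size. Substitution and necessitation turn the Frege proof of $P\vee Q$ into a proof of $\Box\bigl(P(\vec\xi,\vec Y)\vee Q(\vec\xi,\vec q)\bigr)$. Altogether we have a polynomial S5-Frege proof of

$$\Box\Delta\to\bigl(\Box P(\vec\xi,\vec p)\vee\Box Q(\vec\xi,\vec q)\bigr).$$

Apply Lemma 2.4 with the substitution

$$y_i\mapsto\mathrm{Max}(s_i,\vec b)\wedge f,\qquad g_j\mapsto\mathrm{Max}\bigl(\bar P(\vec X,\vec p),\,p_1,\dots,p_j\bigr).$$

The first conjunct of $\Delta$ becomes a pair of identities, and the others become instances of Lemma 2.3. Necessitation, modus ponens and weakening give $F_n$. The claim about $\mathsf a$ follows by Theorem 4.2(2). ∎

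## 6 A Lower Bound for $\mathsf{OPAL}^+$

We turn a short $\mathsf{OPAL}^+$ proof of $F_n$ into a small monotone circuit. First we find models in which the $X_i$ can be switched on and off without affecting the static formulas of the proof. Then we evaluate the proof in such a way that the exponentially many valuations of $\vec p$ and $\vec q$ need not be inspected.

### 6.1 Models that static formulas cannot separate

Let $\mathcal M_0\subseteq\dots\subseteq\mathcal M_T$ be a chain of non-empty submodels. Call $\Box E$ and $\Diamond E$ ***modal formulas***. An index $t<T$ is ***critical*** for a static formula $D$ if some modal subformula of $D$ has different truth values in $\mathcal M_t$ and $\mathcal M_{t+1}$. The next lemma is a counting argument in the spirit of Gottlob's analysis of trees of NP queries [8].

**Lemma 6.1.** *A static formula with $\mu$ modalities has at most $\mu^2$ critical indices.*

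*Proof.* We use induction on the formula. Literals and Boolean connectives are immediate. Let $D$ be $\Box E$ or $\Diamond E$, and let $E_1,\dots,E_r$ be the maximal modal subformula occurrences of $E$.

Once the vector of truth values of the $E_j$ is fixed, $E$ becomes propositional, so its box or diamond changes at most once along the chain. Hence the number of indices that are critical for $D$ but for no $E_j$ is at most the number of vectors that occur. This settles the case $r=0$.

Otherwise, let $E_1$ have the most modalities, say $h\ge1$, and let the others have $l$ modalities in total. By the induction hypothesis, $E_2,\dots,E_r$ together have $\kappa\le\min(l^2,hl)$ critical indices. At most $2(\kappa+1)$ vectors occur. So the number of critical indices of $D$ is at most

$$h^2+l^2+2(hl+1)\le(h+l+1)^2.\qquad∎$$

Let $\mathcal A_i$ be the least set of formulas that contains $s_i$, is closed under $\equiv$, and contains $\langle A\rangle B$ for all $A\in\mathcal A_i$ and all $B$. Up to disjuncts $\bot$, each of its members is $s_i$ or has the form $\langle A\rangle B$ with $A\in\mathcal A_i$. The sets $\mathcal A_i$ are pairwise disjoint.

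A subformula occurrence is ***exposed*** if it lies neither in an announced formula nor in the scope of an announcement. The static formula $D^*$ is obtained from $D$ by replacing every exposed $\langle A\rangle B$ with $A\in\mathcal A_i$ by $s_i$, and every other exposed formula $\langle A\rangle B$ or $[A]B$ by $\top$.

**Lemma 6.2.** *If a step of $\mathsf{OPAL}^+$ rewrites $D$ to $E$, then $D^*\to E^*$ is valid.*

*Proof.* If the hole is not exposed, then $D^*=E^*$. Otherwise it suffices to consider the rule instance itself. For an announcement rule, the translated conclusion is valid, except for $\mathsf r$ with $A\in\mathcal A_i$. In that case both translations are equivalent to $s_i$. Any other rule instance is translated to an instance of the same rule. ∎

For the rest of this section, fix an $\mathsf{OPAL}^+$ proof $L_0,\dots,L_h$ of $F_n$ whose size $S$ satisfies $S^2<2^n$.

Let $U$ contain one world for each valuation of $\vec p,\vec q$, with all other atoms false. For $1\le i\le N$, $0\le t<2^n$ and $e\in\{0,1\}$, let $(i,t,e)$ be a world where $s_i$ is true, $\vec b$ spells $t$, the atom $f$ has value $e$, and all other atoms are false. We say that this world lies in ***block*** $i$. For $0\le t\le2^n$, let $\mathcal M_t$ consist of $U$ and all worlds $(i,t',e)$ with $t'<t$.

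By Lemma 6.1, some $t<2^n$ is critical for none of $L_0^*,\dots,L_h^*$. Fix it, and put

$$\mathcal M=\mathcal M_{t+1},\qquad w_i^e=(i,t,e).$$

At a world of $\mathcal M_t$, every subformula of an $L_j^*$ has the same value in $\mathcal M_t$ as in $\mathcal M$. We can therefore choose a set $V\subseteq\mathcal M_t\setminus U$ of at most $S$ worlds with the following property.

> (†) Every subformula $\Diamond E$ of an $L_j^*$ that is true in $\mathcal M$ has a witness in $U\cup V$. Every subformula $\Box E$ of an $L_j^*$ that is false in $\mathcal M$ has a counterexample in $U\cup V$.

Let $\mathcal K_i^e$ be the model consisting of $w_i^e$ and the worlds of $V$ in block $i$. In this model, $\mathrm{Max}(s_i,\vec b)$ holds exactly at $w_i^e$.

### 6.2 Labelling the proof

A ***state*** is a vector $z\in\{0,1,{*}\}^N$, where $*$ stands for both values at once. Put

$$V_z^\Box=V\cup\{w_i^{z_i}:z_i\ne{*}\},\qquad V_z^\Diamond=V_z^\Box\cup\{w_i^0,w_i^1:z_i={*}\}.$$

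A ***labelling*** of a formula attaches a bit $c$ to each exposed box, written $\Box^c$. The label stands in for the quantification over $U$.

**Definition 6.3.** For a labelled formula $D$ and $w\in U\cup V_z^\Diamond$, we define $z,w\models D$ as follows. Literals, $\wedge$ and $\vee$ are evaluated as usual.

- $z,w\models\Box^cD$ iff $c=1$ and $z,v\models D$ for all $v\in V_z^\Box$.
- $z,w\models\Diamond D$ iff $z,v\models D$ for some $v\in V_z^\Diamond$, or $\mathcal M,u\Vdash D^*$ for some $u\in U$.
- Let $D$ be $[A]B$ or $\langle A\rangle B$. Call $A$ ***active*** at $w$ if, for some $i$, we have $A\in\mathcal A_i$, the world $w$ is in block $i$, and $z_i\neq{*}$. In that case $z,w\models D$ iff $\mathcal K_i^{z_i},w\Vdash D$. Otherwise $z,w\models D$ iff $\mathcal M,w\Vdash D^*$.

A labelling is ***correct*** for $z$ if, for every exposed $\Box^1D$, we have $z,u\models D$ for all $u\in U$.

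The relation $\models$ is monotone in the labels, and the value of a modal formula does not depend on $w$.

**Lemma 6.4.** *Let $D$ be an exposed subformula of a line, and let $w\in U\cup V_z^\Diamond$.*

1. *If $D$ is labelled correctly for $z$ and $z,w\models D$, then $\mathcal M,w\Vdash D^*$.*
2. *If $D$ is static and each box is labelled by its truth value in $\mathcal M$, then the labelling is correct for $z$, and $z,w\models D$ iff $\mathcal M,w\Vdash D$.*

*Proof.* Both parts are inductions on $D$, with trivial Boolean cases.

For (1), if $\Box^cE$ holds, then $E$ holds on $V$, and by correctness on $U$. So $E^*$ is true in $\mathcal M$ on $U\cup V$, and by (†) everywhere. The case $\Diamond E$ is immediate. If the announced formula of an announcement $D$ is active, then $D^*$ is $\top$ or $s_i$, and both are true at $w$. If it is not active, the claim holds by definition.

For (2), a false box has label $0$. The body of a true box holds at all worlds by the induction hypothesis, which also gives correctness. A true diamond has a witness in $U\cup V$ by (†), and a false diamond satisfies neither alternative of its clause. ∎

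**Lemma 6.5.** *For every state $z$, the lines can be labelled correctly for $z$ so that each line holds at every world of $U\cup V_z^\Diamond$.*

*Proof.* We follow the proof downwards from $L_0=\top$. Suppose that $C\{X\}$ has been labelled and is rewritten to $C\{Y\}$. If the hole is not exposed, we enlarge $X$ and $Y$ to the exposed announcement formulas containing it.

We keep the labels of the context. It suffices to label $Y$ correctly so that $z,w\models X$ implies $z,w\models Y$ for all $w$. This implication then passes to all subformulas containing the hole, using Lemma 6.2 for the second alternative in the clause for $\Diamond$. In particular, the labels of the context remain correct, and the new line holds everywhere.

Labels not mentioned below are copied from $X$.

*The rule $\equiv$.* The exposed boxes of $X$ and $Y$ correspond bijectively. Truth values are unchanged, since each $\mathcal A_i$ is closed under $\equiv$.

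*The rule $\mathsf{mon}$, which includes $\top$, $\mathsf c$, $\mathsf w$ and $\mathsf s$.* Each exposed box in a copy of $A_j$ in $Y$ receives the disjunction of its labels in the copies of $A_j$ in $X$, or $0$ if there are none. Correctness follows from monotonicity in the labels. For the same reason, if some copy of $A_j$ in $X$ holds at $w$, then all its copies in $Y$ do. As $\varphi$ and $\psi$ are monotone and $\varphi\to\psi$ is a tautology, $X$ implies $Y$.

*The rule $\mathsf{st}$, which includes $\mathsf{ai}$ and $\mathsf e$.* Label $Y$ as in Lemma 6.4(2). If $z,w\models X$, then $\mathcal M,w\Vdash X$ by Lemma 6.4(1). Hence $\mathcal M,w\Vdash Y$, and so $z,w\models Y$.

*The rule $\mathsf k$, with premise $\Box^c(A\vee B)$.* If $B^*$ is true in $\mathcal M$ somewhere in $U$, then $\Diamond B$ holds, and we label $\Box A$ by $0$. Otherwise we label it by $c$. This is correct, because $B$ fails throughout $U$ by Lemma 6.4(1). If the premise holds, then $c=1$, and either $A$ holds throughout $V_z^\Box$ or $B$ holds somewhere in $V_z^\Box\subseteq V_z^\Diamond$. Note that the case distinction does not depend on $z$.

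*The rule $\mathsf k'$.* The new box receives the conjunction of the two labels.

*The rule $\mathsf t$.* If $w\in V_z^\Diamond$, then $w$ witnesses the first alternative of the clause for $\Diamond$. If $w\in U$, it witnesses the second, by Lemma 6.4(1).

*The rules $\mathsf 4$ and $\mathsf 5$.* The new box receives the truth value of the premise, which is independent of the world. This is correct, and the premise implies the conclusion.

*Announcement rules, and steps in the scope of an announcement.* Let $A$ be the announced formula. The formula $Y$ has no exposed box. Suppose that $z,w\models X$.

If $A$ is not active at $w$, then Lemmas 6.4(1) and 6.2 give $\mathcal M,w\Vdash Y^*$, which here means $z,w\models Y$.

If $A$ is active at $w$, let $A\in\mathcal A_i$ and $\mathcal K=\mathcal K_i^{z_i}$. On the worlds of $\mathcal K$, the relation $\models$ agrees with truth in $\mathcal K$ for literals and for all formulas $[A]B$ and $\langle A\rangle B$. By the shape of the members of $\mathcal A_i$, it also agrees for $A$ and $\bar A$. If $\Box^c[A]B$ holds, then $\Box[A]B$ is true in $\mathcal K$, because $\mathcal K\subseteq V_z^\Box$. If $\Diamond\langle A\rangle B$ holds, its witness lies in $\mathcal K$, because $(\langle A\rangle B)^*=s_i$ is false outside block $i$. In all cases $\mathcal K,w\Vdash X$. Since $X\to Y$ is valid, $\mathcal K,w\Vdash Y$, that is, $z,w\models Y$. ∎

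### 6.3 The circuit

Encode $z_i$ by two bits $z_i^0,z_i^1$, where $z_i^e=1$ iff $z_i\in\{e,{*}\}$.

**Lemma 6.6.** *The labels constructed in Lemma 6.5 are computed from these $2N$ bits by a monotone circuit of size $O(S^2)$.*

*Proof.* Besides the labels, we compute a value $g(D,v)$ for each exposed occurrence $D$ in a line and each $v\in V\cup\{w_i^e:i\le N,\ e\le1\}$. It equals the truth value of $z,v\models D$ whenever $v\in V_z^\Diamond$.

Literals give constants, and $\wedge$ and $\vee$ give single gates. We have $w_i^e\in V_z^\Diamond$ iff $z_i^e=1$, and $w_i^e\notin V_z^\Box$ iff $z_i^{1-e}=1$. So, independently of $v$, we put

$$g(\Box^cD,v)=c\wedge\bigwedge_{v'\in V}g(D,v')\wedge\bigwedge_{i,e}\bigl(z_i^{1-e}\vee g(D,w_i^e)\bigr),$$

$$g(\Diamond D,v)=\delta_D\vee\bigvee_{v'\in V}g(D,v')\vee\bigvee_{i,e}\bigl(z_i^e\wedge g(D,w_i^e)\bigr),$$

where the constant $\delta_D$ says whether $D^*$ is true in $\mathcal M$ somewhere in $U$.

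For $D=[A]B$ or $D=\langle A\rangle B$, the value is constant unless $A\in\mathcal A_i$ and $v$ is in block $i$. In that case it is

$$(z_i^0\wedge a_0)\vee(z_i^1\wedge a_1)\vee(z_i^0\wedge z_i^1),$$

where the constant $a_e$ says whether $v\in\mathcal K_i^e$ and $\mathcal K_i^e,v\Vdash D$.

Every label in Lemma 6.5 is a constant, a conjunction or disjunction of labels of the previous line, or the value of a modal formula in the previous line. Each subformula occurrence thus contributes $O(|V|+N)$ gates, and $|V|,N\le S$. ∎

**Theorem 6.7.** *Every $\mathsf{OPAL}^+$ proof of $F_n$ has size $2^{\Omega(n^{1/4})}$.*

*Proof.* If $S^2\ge2^n$, we are done. Otherwise the construction above applies. Given a graph $x\in\{0,1\}^N$, let $z$ be the state with $z_i={*}$ if $x_i=1$, and $z_i=0$ otherwise. Let $I(x)$ be the label, in state $z$, of the outer box of $\Box P(\vec X,\vec p)$ in the last line. As $z_i^0=1$ and $z_i^1=x_i$, Lemma 6.6 gives a monotone circuit of size $O(S^2)$ for $I$.

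We need two observations, which hold under any labelling.

- In a state whose $i$-th entry is $0$, the formula $X_i$ fails. Its body is translated to $s_i\wedge f$, so only a world of $\mathcal K_i^0$ could witness it. There $\mathrm{Max}(s_i,\vec b)$ holds only at $w_i^0$, where $f$ is false.
- In a state whose $i$-th entry is $1$, the formula $\overline{X_i}$ fails, since $w_i^1$ refutes its body.

Suppose that $I(x)=1$. By correctness, $P(\vec X,\vec p)$ holds throughout $U$ in state $z$. The $X_i$ occur in it only positively, and fail when $x_i=0$. So $P(x,\vec p)$ is a tautology, and $x$ is not $k$-colourable.

Suppose that $I(x)=0$, and consider the state $z'=x$. Its bits are pointwise at most those of $z$, so the same box has label $0$ in state $z'$. By Lemma 6.5, $F_n$ holds at $w_1^{x_1}$ in state $z'$, while $[s_1]\bot$ fails there. Hence $\Box Q(\vec X,\vec q)$ holds, and has label $1$. By correctness, $Q(\vec X,\vec q)$ holds throughout $U$. By the two observations, an occurrence of $X_i$ or $\overline{X_i}$ holds only if the corresponding literal is true in $x$. So $Q(x,\vec q)$ is a tautology, and $x$ has no $(k+1)$-clique.

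Thus $I$ accepts all graphs with a $(k+1)$-clique and rejects all $k$-colourable graphs. By [1], $S^2\ge2^{\Omega(n^{1/4})}$. ∎

**Corollary 6.8.** *Eliminating the cuts from an $\mathsf{OPAL}+\mathsf{cut}$ proof of size $S$ requires size $2^{S^{\Omega(1)}}$ in the worst case, even if the result may use static cuts, cocontraction, coweakening and all other rules of $\mathsf{OPAL}^+$. The same holds for eliminating a single instance of $\mathsf a$ from an $\mathsf{OPAL}+\mathsf a$ proof.*

*Proof.* Combine Theorems 5.2 and 6.7. ∎

## 7 Conclusion

The rule $\mathsf a$ shortens OPAL proofs exponentially, for two different reasons. With a fixed proviso, it saves the repeated unfolding of nested announcements. With arbitrary provisos, it has the strength of the cut on theorems with a disjunct $[A]B$, and cocontraction and static reasoning together cannot replace it.

**Multi-agent systems:** Erasing agent indices turns a proof in the multi-agent version of OPAL proposed in [17] into a single-agent proof. Theorems 3.3 and 6.7 therefore hold for that version and its extension by $\mathsf{st}$ and $\mathsf{mon}$, respectively.

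**Up-rules:** The rules from $\Diamond\Diamond A$ to $\Diamond A$ and from $\Diamond\Box A$ to $\Box A$, discussed in [17, Sect. 7], belong to $\mathsf{OPAL}^+$ when $A$ is static. The proof in Section 6 does not cover their instances with announcements. We do not know whether Theorem 6.7 survives their addition.

**Stronger bounds:** Corollary 3.5 is tight up to the constant in the exponent. We do not know whether $\mathsf{OPAL}^+$ also needs size $2^{\Omega(n)}$ on some theorems of size $n$. We have proved no lower bound for $\mathsf{OPAL}+\mathsf{cut}$ or $\mathsf{OPAL}+\mathsf a$.
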